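# How Many Epochs Does Active Multi-Task Representation Learning Need? A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning collects source data in epochs, and uses each epoch to decide how to spend the next. Existing algorithms use a constant or logarithmic number of epochs. We ask what further epochs are worth, and answer this for linear representations. Suppose that $M$ source tasks in dimension $d$ share a $K$-dimensional representation, and that the target has $n_0$ samples and a relevance vector of $\ell_1$ norm at most $L$. When $K$ is at most a small power of $d$, sources are numerous and $\varepsilon/L$ is small, the minimax number of source samples for excess risk $\varepsilon^2$ in $5\le R<K$ epochs is, up to logarithmic factors,

$$\frac{ML^2}{\varepsilon^2}\,\min\Big\{\sqrt d,\ \ \frac{d}{n_0\varepsilon^2}+\frac{\sqrt d}{R^4}\Big\}.$$

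The last term disappears once $R$ exceeds $K$ by a logarithmic factor. In particular, optimal source sampling can require polynomially many epochs. Our algorithm runs in polynomial time and needs no task diversity assumption. It obtains the fourth power by following up randomly chosen tasks, even ones orthogonal to the target.

## 1 Introduction

A representation trained on source tasks can make up for a shortage of target data. When there are many sources, few of them may matter to the target. Chen, Du and Jamieson (2022) proposed to find those few by active learning. Their learner writes the target as a linear combination of the sources, estimates the coefficients, and samples accordingly in the next epoch.

An epoch is a full cycle of data collection and training, so epochs are a resource in their own right. Chen et al. halve an error parameter in each epoch and hence use logarithmically many. The later algorithm of Wang et al. (2023) uses two stages. Both first draw at least $d$ samples from every source, and more when the task matrix is badly conditioned. With many sources, this search for relevant tasks can dominate the budget.

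*This paper asks how the cost of the search depends on the number of epochs.* We have two goals:

1. Determine the smallest source budget that suffices in $R$ epochs, uniformly over task matrices.
2. Determine how many epochs are needed to do as well as a fully sequential learner.

### 1.1 Our contributions

Let $\tau=n_0\varepsilon^2$. This is roughly the number of parameters that the target sample can estimate to accuracy $\varepsilon$. In the regime of Corollary 4.4, we obtain the following budgets, in units of $ML^2/\varepsilon^2$.

| Epochs | Minimax source budget |
|---|---|
| $R=1$ | $\Omega(d)$ |
| $5\le R<K$ | $\widetilde\Theta(\min\{\sqrt d,\ d/\tau+\sqrt d/R^4\})$ |
| $R\gg K$ | $\widetilde\Theta(\min\{\sqrt d,\ d/\tau\})$ |

- Section 3 is a warm-up. Five epochs achieve $\sqrt d$, with no dependence on the singular values of the task matrix.
- Section 4 gives the main algorithm and a matching lower bound against all learners. If $\tau\le\sqrt d$, five epochs are already optimal. Otherwise $\widetilde\Theta(\min\{K,(\tau/\sqrt d)^{1/4}\})$ epochs are necessary and sufficient to match the sequential budget up to logarithmic factors.
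- The main technical step is a localization lemma for the graph of correlated tasks (Lemma 4.5). It shows that short searches from random starting points capture the target for every geometry of the sources.

### 1.2 Related work

Du et al. (2021), Tripuraneni et al. (2021) and Cai et al. (2026) study shared linear representations with fixed sample sizes. In the active setting, Wang et al. (2023) replace the $\ell_2$ relevance vector of Chen et al. (2022) by an $\ell_1$ one. They obtain the budget $\widetilde O(K(d+M)L^2\varepsilon^{-2}+M\beta)$, where $\beta\ge d/\underline\sigma^2$ and $\underline\sigma$ is the smallest singular value of the task matrix. Chen et al. (2023) treat continuous task spaces, again with a singular value bound.

These guarantees are strongest when the instance is fixed and $\varepsilon\to0$, and they can then be smaller than our worst-case rate. When $\underline\sigma$ is of order $\varepsilon/L$, however, the term $M\beta$ is at least of order $MdL^2/\varepsilon^2$. We improve this by a factor between $\sqrt d$ and $\max\{\sqrt d,\tau\}$, and show that no further improvement is possible. We know of no earlier trade-off between epochs and samples in this model.

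Such trade-offs are known for best-arm identification (Agarwal et al., 2017) and multi-distribution learning (Haghtalab et al., 2025). For $\ell_2$-$\ell_1$ matrix games, the optimal squared error of deterministic methods after $R$ exact matrix-vector products is $\widetilde\Theta(R^{-3})$ (Kornowski and Shamir, 2025; Karmarkar et al., 2026). Our learner can also spread its precision unevenly over the columns, and our algorithm relies on this.

We borrow several tools. Testing a vector takes about $\sqrt d$ samples where estimating it takes $d$ (Ingster et al., 2010), and Blanchard et al. (2024) use this to find similar tasks in a fixed dataset. Our screening step follows Clarkson (1995), with a determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Short searches from random vertices go back to Ullman and Yannakakis (1991). Lemma 4.5 combines the IMS localization identity (Cycon et al., 1987) with region growing (Awerbuch, 1985). Our hard instance hides a random version of the quadratic chain in Nesterov (2004) among null tasks.

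## 2 Preliminaries

**Problem setup.** The sources are $1,\dots,M$, and the target is task $0$. A sample from task $m$ is a pair $(x,y)$ with
$$y=\langle x,\theta_m\rangle+z,\qquad \theta_m=B^*w_m^*,\qquad B^*\in\mathbb R^{d\times K},$$
where $z\sim\mathcal N(0,1)$ is independent of $x$. As in Chen et al. (2022), the inputs are $1$-sub-Gaussian with $\mathbb E xx^\top=I_d$. The excess risk of $\hat\theta$ is therefore $\|\hat\theta-\theta_0\|^2$.

**Definition 2.1 (Instances).** An instance is *admissible* if $\|\theta_m\|\le1$ for $0\le m\le M$ and $\theta_0=\sum_{m=1}^M\nu_m\theta_m$ for some $\nu$ with $\|\nu\|_1\le L$.

**Definition 2.2 (Learners).** An $R$-epoch learner knows $K$, $L$ and $\varepsilon$, and starts with $n_0$ target samples. In each epoch it chooses a sample size for every source, based on earlier data and private randomness, and then receives those samples. Its *budget* is an upper bound on the total number of source samples. We write $N_R^*$ for the least budget with which excess risk $\varepsilon^2$ is achievable with probability $9/10$ on every admissible instance.

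**Notation.** We assume $K\le\sqrt d$, $M\ge2K$ and $\varepsilon\le\min\{1,L\}$ throughout. The letters $c,C$ denote absolute constants. For failure probability $\delta$, let $\iota=C\log(dMn_0L/(\varepsilon\delta))$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\iota$, and $a\ll b$ means $C\iota^Ca\le b$ for a sufficiently large $C$. For a subspace $V$, let $P_V$ and $Q_V$ be the projections onto $V$ and $V^\perp$.

**Measurements.** For the upper bounds we rescale:
$$\rho=7L/\varepsilon,\qquad a_j=\rho\,\theta_j\quad(j\in[M]),\qquad a_0=7\theta_0/\varepsilon .$$
It suffices to estimate $a_0$ within distance $7$. After rescaling $\nu$, we have $a_0=\sum_j\nu_ja_j$ with $\|\nu\|_1\le1$. By taking a basic solution of the $\ell_1$ minimization problem, we may assume that the support $J$ of $\nu$ has size at most $K$. Let $A=[a_1,\dots,a_M]$, and let $U$ be its column space.

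A *measurement of source $j$ at precision $t$* is the average of $\rho yx$ over $\lceil C\iota^2\rho^2t\rceil$ fresh samples. It has the form $a_j+\zeta$. Appendix A shows that, for a matrix $G$ chosen without looking at $\zeta$, with high probability
$$\|G\zeta\|\le\|G\|_F/\sqrt t.\tag{1}$$
The *cost* of a procedure is the sum of its precisions. One unit of cost takes $\widetilde O(L^2/\varepsilon^2)$ samples. In the same way, the two halves of the target sample give independent measurements $b=a_0+\xi$ and $b'=a_0+\xi'$ of precision $t_0=\widetilde\Theta(\tau)$.

All lemmas about our algorithms hold on one event of probability $1-\delta$. Outside this event, an algorithm stops if it would exceed its budget.

## 3 Warm-up: Five Epochs without Task Diversity

**Theorem 3.1.** If $\tau\gg K$, a five-epoch learner achieves excess risk $\varepsilon^2$ with probability $1-\delta$ using budget
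$$\widetilde O\Big(\frac{L^2}{\varepsilon^2}\big[M\sqrt d+K(d+KM)\big]\Big).$$

The learner uses two subroutines. For a tolerance $\gamma\le1$, put $s=\lceil K\log_2(1+M\rho^2/\gamma^2)\rceil$. For our choices of $\gamma$, we have $s=\widetilde O(K)$.

**Lemma 3.2 (Test).** Given a source $j$, a level $\lambda>0$ and a subspace $V$, the procedure $\mathrm{Test}(j,\lambda,V)$ uses one epoch and costs $48\sqrt d/\lambda$. It flags $j$ if $\|Q_Va_j\|^2\ge\lambda$, and does not flag $j$ if $\|Q_Va_j\|^2\le\lambda/12$.

**Lemma 3.3 (Span).** Given $S\subseteq[M]$, the procedure $\mathrm{Span}(S)$ uses two epochs and costs $O(s(|S|\sqrt d+d)/\gamma^2)$. It returns a subspace of dimension at most $s$ that is within distance $4\gamma$ of $a_j$ for every $j\in S$.

> **Algorithm 1: Screen$(\eta)$.** Input $\eta\ge1$, and set $\gamma=1/(20\sqrt\eta)$.
>
> 1. Put each source in $S_1$ independently with probability $\sqrt{K/M}$. Let $V_1=\mathrm{Span}(S_1)$.
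> 2. Run $\mathrm{Test}(j,\eta,V_1)$ on every source. Let $S_2$ be the flagged set.
> 3. Return $V_2=V_1+\mathrm{Span}(S_2)$.

**Lemma 3.4 (Screening).** Algorithm 1 uses five epochs and costs $\widetilde O(M\sqrt d/\eta+\eta K(d+KM))$. The residuals $c_j=Q_{V_2}a_j$ satisfy $\|c_j\|^2\le\eta$ for $0\le j\le M$. Moreover, there is a set $E$ of $\widetilde O(\sqrt{KM})$ *exceptional* sources such that $\|c_j\|\le4\gamma$ for every other source $j$.

The proofs are in Appendix B. For Theorem 3.1, run $\mathrm{Screen}(1)$ and output $P_{V_2}b'$. By (1), the error is at most $\|c_0\|+\sqrt{2s/t_0}\le2$.

The expensive step is the test of every source. The following example shows how further epochs can replace most of these tests.

**Example: a hidden chain.** Take orthonormal vectors $v_0,\dots,v_{k-1}$ and put $v_k=0$. Let $k$ sources, the *links*, equal $k^{3/2}(v_{i-1}-v_i)$ for $1\le i\le k$. All other sources are zero. The target is the average of the links, $a_0=\sqrt k\,v_0$.

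Only the first link is correlated with the target, and each link reveals the next. The first $k-1$ links still leave a residual of norm $1$, so following the chain takes about $k$ epochs. One could instead test every source for a large norm, at cost about $M\sqrt d/k^3$. But about $M/k$ random tests already hit one link, and the chain can be followed from there in both directions. This costs about $M\sqrt d/k^4$.

## 4 Main Algorithm and Theory

The main algorithm screens at a coarse level $\eta\approx R^4$. It then starts searches from two kinds of sources: those correlated with the target's residual, and those selected by a lottery. The lottery selects a source with probability at least of order $\|c_j\|^2/\eta$ unless its residual is tiny, although the norms $\|c_j\|$ are unknown.

Set
$$\ell=\lfloor\log_2(2K)\rfloor+1,\qquad h=\max\Big\{0,\Big\lfloor\frac{R-8}{3\ell}\Big\rfloor\Big\},\qquad H=h\ell .$$
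If $h^4<2048\iota$ or $t_0<\max\{\sqrt d,128\}$, use the learner of Theorem 3.1. Otherwise let $\eta$ be the largest power of two satisfying
$$\eta\le\min\{h^4/(1024\iota),\ t_0/64\},\tag{2}$$
and run the following algorithm.

> **Algorithm 2: Seed and Grow.**
>
> 1. Let $V_2=\mathrm{Screen}(\eta)$ and $Q=Q_{V_2}$. Keep $\gamma=1/(20\sqrt\eta)$.
> 2. In one epoch, form a set $F$ as follows.
>    - *Relevance scan.* Take a measurement $\hat a_j$ of every source at precision $128(\eta+d/t_0)$. Put $j$ in $F$ if $|\langle\hat a_j,Qb\rangle|>1/2$.
>    - *Lottery.* For every source $j$ and every power of two $\lambda\in[1/\eta,\eta]$, independently with probability $\lambda/\eta$, run $\mathrm{Test}(j,\lambda,V_2)$. Put the flagged sources in $F$.
> 3. Repeat $H$ times. Let $\Pi$ be the projection onto $Q\,\mathrm{Span}(F)$. Take a new measurement $\hat a_j$ of every source at precision $s/\gamma^2$, and add $j$ to $F$ if $\|\Pi\hat a_j\|>5\gamma$.
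> 4. Let $V=V_2+\mathrm{Span}(F)$. Output $P_Vb'$.

This takes $3H+8\le R$ epochs and polynomial time.

### 4.1 Theoretical results under linear representation

Write $\Psi_R=\min\{\sqrt d,\ d/\tau+\sqrt d/R^4\}$ and $\Psi_\infty=\min\{\sqrt d,\ d/\tau\}$.

**Theorem 4.1 (Upper bound).** Let $\tau\gg K$ and $5\le R\le d$. The learner above achieves excess risk $\varepsilon^2$ with probability $1-\delta$ using budget
$$\widetilde O\Big(\frac{L^2}{\varepsilon^2}\big[M\Psi_R+R^5K(d+KM)\big]\Big).$$

**Theorem 4.2 (Many epochs).** If $\tau\gg K$, a polynomial-time learner with $\widetilde O(K)$ epochs achieves the same guarantee using budget
$$\widetilde O\Big(\frac{L^2}{\varepsilon^2}\Big[\frac{Md}{\tau}+K(Kd+M)\Big]\Big).$$

**Theorem 4.3 (Lower bounds).** Suppose $1\le\tau\ll d$ and $\varepsilon^2\le\min\{L^2/d,\ 1/(64K)\}$. Even for standard Gaussian inputs, the following hold.

- (a) $N_R^*=\widetilde\Omega(ML^2\varepsilon^{-2}\sqrt d/R^4)$ whenever $1\le R<K$ and $R^4\ll\sqrt d$.
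- (b) $N_R^*=\widetilde\Omega(ML^2\varepsilon^{-2}\Psi_\infty)$ for every $R$.
- (c) $N_1^*=\Omega(ML^2\varepsilon^{-2}d)$.

**Corollary 4.4 (The trade-off).** Suppose that $\varepsilon$ is as in Theorem 4.3 and that
$$K^{11}\ll\sqrt d,\qquad K\ll\tau\ll d/K,\qquad M\ge K^{10}(\sqrt d+\tau).$$
Then $N_R^*=\widetilde\Theta(ML^2\varepsilon^{-2}\Psi_R)$ for $5\le R<K$, and $N_R^*=\widetilde\Theta(ML^2\varepsilon^{-2}\Psi_\infty)$ for $R\gg K$.

*Proof.* The lower bounds follow from $\Psi_R\le\Psi_\infty+\sqrt d/R^4$. For $R<K$, the assumptions give $R^5K(d+KM)\le2M\sqrt d/R^4\le2M\Psi_R$, so Theorem 4.1 matches them. For $R\gg K$, use Theorem 3.1 if $\tau\le\sqrt d$ and Theorem 4.2 otherwise. Their additive terms are $O(M\Psi_\infty)$. ∎

**Discussion.** Target samples and epochs are complements. Beyond five epochs and $\tau=\sqrt d$, neither resource reduces the source budget unless the other also grows. When $K$ and $\tau/\sqrt d$ are positive powers of $d$, and all parameters are polynomial in $d$, any schedule with polylogarithmically many epochs loses a factor $\widetilde\Omega(\tau/\sqrt d)$.

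The restrictions on $K$ and $M$ in Corollary 4.4 mainly serve to make the additive terms negligible. We have not optimized their exponents.

### 4.2 Proof sketch

**Step 1: the searches stay small.** Every source placed in $F$ has residual norm above $4\gamma$, and so is exceptional. This is where the shared representation is used. It keeps $|F|=\widetilde O(\sqrt{KM})$, so the learner can afford to follow every lead.

**Step 2: the unreached sources are unnecessary.** Join distinct $i,j\in J$ by an edge, written $i\sim j$, if $|\langle c_i,c_j\rangle|>1$. Let $\mathcal B(u,H)$ be the ball of radius $H$ around $u$ in this graph. Each repetition of line 3 adds all neighbors of $F\cap J$ to $F$. Hence the ball around an unreached source contains nothing selected in line 2. The next lemma shows that this suffices.

**Lemma 4.5 (Localization).** Let $c_0=\sum_{j\in J}\nu_jc_j$ with $|J|\le K$ and $\|\nu\|_1\le1$, and let $H=h\ell$ for an integer $h\ge1$. Suppose that every $u$ in a set $Y\subseteq J$ satisfies
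$$\sum_{j\in\mathcal B(u,H)}\|c_j\|^2\le\Lambda,\qquad \max_{j\in\mathcal B(u,H)}|\langle c_j,c_0\rangle|\le1 .$$
Then there is a function $\phi:J\to[0,1]$, equal to $1$ on $Y$, such that
$$\Big\|\sum_{j\in J}\nu_j\phi_jc_j\Big\|^2\le\frac32+\frac{1024\,\Lambda}{h^4}.$$

The lottery guarantees $\Lambda=2\eta\iota$, which explains the choice (2).

**Step 3: the chain cannot be found faster.** For the lower bound, we compare chains with $j-1$ and $j$ links during the first $j-1$ epochs. The total variation distance increases by $\widetilde O(k^3\varepsilon^2(N/M+d)/(L^2\sqrt d))$ with each link. Summing over $k=R+1$ links gives the fourth power.

## 5 Conclusion and future work

With many sources and a low-dimensional representation, the cost of finding relevant tasks falls as $R^{-4}$ until it reaches a floor set by the target sample. The regimes of few sources and large $K$ remain open, as do the exact rates for $2\le R\le4$ and for $R$ within a logarithmic factor above $K$. It would also be useful to remove the need to know $L$.

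## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
- B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
- G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- Y. Chen, S. Du, K. Jamieson. Active multi-task representation learning. ICML, 2022.
- Y. Chen, Y. Huang, S. Du, K. Jamieson, G. Shi. Active representation learning for general task space with applications in robotics. arXiv:2306.08942, 2023.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
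- H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat., 2010.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
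- J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput., 1991.
- Y. Wang, Y. Chen, K. Jamieson, S. Du. Improved active multi-task representation learning via Lasso. ICML, 2023.

---

**Appendix structure.** Appendix A collects concentration bounds. Appendix B proves the lemmas of Section 3. Appendices C, D and E prove Theorems 4.1, 4.2 and 4.3.

## A Concentration claims

**Claim A.1.** At a loss of $e^{-\iota}$ in probability per sample, we may assume that measurement errors are independent given the past, and that an error at precision $t$ satisfies
$$\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u,\qquad \sigma^2=\frac1{5\iota t}.$$

*Proof.* The label $y$ is sub-Gaussian and has a continuous law. Choose $T$ with $\Pr(|y|>T)=e^{-\iota}$, so that $T\le C\sqrt\iota$. In the analysis, replace $yx$ on this event by its conditional mean given the event. The resulting vector $g$ still has mean $\theta_m$.

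For a unit vector $u$, Hölder's inequality bounds the conditional mean of $y\langle u,x\rangle$ in absolute value by $e\|y\langle u,x\rangle\|_{L^\iota}\le C\iota$. Therefore
$$|\langle u,g\rangle|\le T|\langle u,x\rangle|+C\iota\,\mathbf 1\{|y|>T\}.$$
The indicator has $\psi_2$ norm at most $\iota^{-1/2}$. So $g-\theta_m$ has sub-Gaussian variance proxy $C\iota$. Averaging and rescaling give the claim. ∎

Hsu, Kakade and Zhang (2012) prove that, for such a vector $\zeta$ and $\Sigma=G^\top G$, with probability $1-e^{-q}$,
$$\|G\zeta\|^2\le\sigma^2\big(\operatorname{tr}\Sigma+2\sqrt{q\operatorname{tr}\Sigma^2}+2q\|\Sigma\|\big)\le\sigma^2\big(2\|G\|_F^2+3q\|G\|^2\big).\tag{3}$$
Taking $q=\iota$ gives (1). For a fixed combination $\sum_ix_i\zeta_i$ of independent errors, (1) holds with an extra factor $\|x\|$.

Below we use polynomially many samples, and polynomially many events of failure probability $e^{-\iota}$. The choice of $\iota$ makes their total probability at most $\delta$.

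**Claim A.2.** Let $Q$ be a projection fixed in advance. Let $\hat A',\hat A''$ hold two measurements, at precision $t$, of each source in $S$. Then, simultaneously for all $w$ supported on $S$,
$$\big|\langle Q\hat A'w,Q\hat A''w\rangle-\|QAw\|^2\big|\le\frac12\|QAw\|^2+\frac{3\sqrt d}{t}\|w\|_1^2 .$$

*Proof.* By (1), each error has a component of norm at most $\sqrt{K/t}$ in the subspace $QU$. Applying (1) twice gives $|\langle Q\zeta_i',\zeta_j''\rangle|\le\sqrt d/t$ for all $i,j\in S$. So the left side is at most
$$2\|QAw\|\sqrt{K/t}\,\|w\|_1+\frac{\sqrt d}{t}\|w\|_1^2\le\frac12\|QAw\|^2+\frac{2K+\sqrt d}{t}\|w\|_1^2 .$$
Now use $K\le\sqrt d$. ∎

## B Analysis for the warm-up

### B.1 Proof of Lemma 3.2

Take two measurements at precision $24\sqrt d/\lambda$. Flag $j$ if $\langle Q_V\hat a_j',Q_V\hat a_j''\rangle>\lambda/4$. By Claim A.2, this statistic lies between $\frac12\|Q_Va_j\|^2-\lambda/8$ and $\frac32\|Q_Va_j\|^2+\lambda/8$. Both assertions follow. ∎

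### B.2 Proof of Lemma 3.3

For $I\subseteq[M]$, let $A_I$ consist of the columns indexed by $I$, and define
$$D(j\mid I)=\min_x\big\{\|a_j-A_Ix\|^2+\gamma^2\|x\|^2\big\}.$$
Say that $I$ *covers* $j$ if $D(j\mid I)\le5\gamma^2$. Members of $I$ have $D(j\mid I)\le\gamma^2$.

**Claim B.1.** Start from $I=\emptyset$ and repeatedly add an index $j$ with $D(j\mid I)>\gamma^2$. Then fewer than $s$ indices are added.

*Proof.* By the Schur complement formula, adding $j$ multiplies $\det(\mathrm{Id}+A_I^\top A_I/\gamma^2)$ by $1+D(j\mid I)/\gamma^2>2$. Since $A$ has rank at most $K$, the determinant never exceeds $(1+M\rho^2/\gamma^2)^K\le2^s$. ∎

In its first epoch, Span measures each source in $S$ twice at precision $6s\sqrt d/\gamma^2$. Put
$$q(w)=\|Aw\|^2+\gamma^2\|w\|^2,\qquad \hat q(w)=\langle\hat A'w,\hat A''w\rangle+\gamma^2\|w\|^2 .$$
Claim A.2 gives $\frac12q(w)\le\hat q(w)\le\frac32q(w)$ for every $s$-sparse $w$ supported on $S$. Starting from $I=\emptyset$, add any $j\in S\setminus I$ for which
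$$\min\{\hat q(w):w_j=1,\ \operatorname{supp}w\subseteq I\cup\{j\}\}>3\gamma^2,$$
until none remains.

The corresponding minimum of $q$ is $\gamma^2+D(j\mid I)$. So, while $|I|<s$, every added index has $D(j\mid I)>\gamma^2$. Claim B.1 then keeps $|I|<s$ throughout. At termination, every $j\in S\setminus I$ has $\gamma^2+D(j\mid I)\le6\gamma^2$. Thus $I$ covers $S$.

In its second epoch, Span measures each source in $I$ at precision $d/\gamma^2$ and returns the span of these measurements. Let $j\in[M]$ be any source covered by $I$, and let $x$ attain $D(j\mid I)$. This $x$ is determined before the second epoch. By (1), the distance from $a_j$ to the returned space is at most
$$\|a_j-A_Ix\|+\gamma\|x\|\le\sqrt{2D(j\mid I)}<4\gamma.\tag{4}$$
The two epochs have the stated cost. ∎

### B.3 Proof of Lemma 3.4

Write $\pi=\sqrt{K/M}$. A Chernoff bound gives $|S_1|=\widetilde O(\sqrt{KM})$.

For each $I$ with $|I|<s$, let $E(I)$ be the deterministic set of sources that $I$ does not cover. There are at most $(M+1)^s$ choices of $I$. If $|E(I)|>(s\log(M+1)+\iota)/\pi$, then $S_1$ misses $E(I)$ with probability at most $(M+1)^{-s}e^{-\iota}$. We may therefore assume that $S_1$ meets all such sets.

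The set $I$ chosen by $\mathrm{Span}(S_1)$ covers $S_1$. Hence $E=E(I)$ has size $\widetilde O(K/\pi)=\widetilde O(\sqrt{KM})$. By (4), every source $j\notin E$ satisfies $\|c_j\|\le\|Q_{V_1}a_j\|\le4\gamma$.

Since $16\gamma^2<\eta/12$, Lemma 3.2 gives $S_2\subseteq E$. Sources outside $S_2$ have $\|c_j\|^2<\eta$, and sources in $S_2$ have $\|c_j\|\le4\gamma\le\sqrt\eta$. The bound for $c_0$ follows from $c_0=\sum_j\nu_jc_j$.

The tests cost $48M\sqrt d/\eta$. A call to Span on $\widetilde O(\sqrt{KM})$ sources costs
$$\widetilde O\big(\eta K(\sqrt{KMd}+d)\big)=\widetilde O\big(\eta K(d+KM)\big).\tag{5}$$
This proves the lemma. ∎

## C Analysis for Theorem 4.1

### C.1 Proof of Lemma 4.5

Put $\mu_j=|\nu_j|+1/K$, so that $\mu(J)\le2$. Give the edge $\{i,j\}$ the weight $\mu_i\mu_j\|c_i\|\|c_j\|$, and define the energy
$$\mathcal E(\phi)=\sum_{\{i,j\}:\,i\sim j}\mu_i\mu_j\|c_i\|\|c_j\|\,(\phi_i-\phi_j)^2 .$$

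**Step 1: reduction to the energy.** Substituting $2\phi_i\phi_j=\phi_i^2+\phi_j^2-(\phi_i-\phi_j)^2$ gives
$$\Big\|\sum_j\nu_j\phi_jc_j\Big\|^2=\sum_j\nu_j\phi_j^2\langle c_j,c_0\rangle-\frac12\sum_{i,j}\nu_i\nu_j\langle c_i,c_j\rangle(\phi_i-\phi_j)^2 .$$
Suppose that $\phi$ takes values in $[0,1]$ and is supported on $\bigcup_{u\in Y}\mathcal B(u,H)$. The first sum is then at most $1$. Nonadjacent pairs contribute at most $1/2$ to the second term, and edges contribute at most $\mathcal E(\phi)$. It remains to construct such a $\phi$, equal to $1$ on $Y$, with $\mathcal E(\phi)\le1024\Lambda/h^4$.

**Step 2: a cutoff around one vertex.** We delete vertices in stages. At each stage, choose a remaining $u\in Y$, and let $B_k$ be its ball of radius $k$ in the remaining graph. We have $\mu(B_0)\ge1/K$, $\mu(B_H)\le2$ and $2^\ell>2K$. So some $p\in\{0,h,\dots,(\ell-1)h\}$ satisfies
$$\bar\mu:=\mu(B_{p+h})\le2\mu(B_p).$$

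Let $T_k$ be the layer at distance $k$ from $u$. For $p\le k<p+h$, put
$$\alpha_k=\mu(T_k\cup T_{k+1}),\qquad \omega_k=\sum_{j\in T_k\cup T_{k+1}}\|c_j\|^2 .$$
Then $\sum_k\alpha_k\le2\bar\mu$. Since $B_{p+h}\subseteq\mathcal B(u,H)$, also $\sum_k\omega_k\le2\Lambda$. Call $k$ *good* if $\alpha_k\le8\bar\mu/h$ and $\omega_k\le8\Lambda/h$. By Markov's inequality, the number $n$ of good indices is at least $h/2$. For a good $k$, the edges between $T_k$ and $T_{k+1}$ have total weight at most
$$\mu(T_k)\,\mu(T_{k+1})\,\frac{\omega_k}{2}\le\frac{\alpha_k^2\omega_k}{8}\le\frac{64\bar\mu^2\Lambda}{h^3}.$$

Define $\psi$ to be $1$ on $B_p$ and constant on each layer. Let it drop by $1/n$ from $T_k$ to $T_{k+1}$ when $k$ is good, and stay constant otherwise. It reaches zero by layer $p+h$. Set $\psi=0$ everywhere else, including on vertices deleted earlier. Its energy in the remaining graph is at most
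$$n\cdot\frac1{n^2}\cdot\frac{64\bar\mu^2\Lambda}{h^3}\le\frac{128\bar\mu^2\Lambda}{h^4}.$$
Delete $B_p$, and continue until no vertex of $Y$ remains.

**Step 3: combining the cutoffs.** Let $\phi$ be the pointwise maximum of the functions $\psi$. It has the required support. It equals $1$ on every deleted vertex, and hence on $Y$.

Consider an edge with $\phi_i>\phi_j$. Since $\phi_j<1$, the vertex $j$ is never deleted. Since $\phi_i>0$, the maximum at $i$ is attained by a function $\psi$ built while $i$ was present. The edge was therefore present at that stage, and $\phi_i-\phi_j\le\psi_i-\psi_j$. So $\mathcal E(\phi)$ is at most the sum of the energies from Step 2.

The deleted balls are disjoint, so $\sum\bar\mu\le2\mu(J)\le4$. Each $\bar\mu$ is at most $2$. Thus $\sum\bar\mu^2\le8$, and $\mathcal E(\phi)\le1024\Lambda/h^4$. ∎

### C.2 Proof of Theorem 4.1

If the warm-up learner is used, then $R=\widetilde O(1)$ or $\tau=\widetilde O(\sqrt d)$. In either case $\sqrt d=\widetilde O(\Psi_R)$, and Theorem 3.1 applies.

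Otherwise, condition on line 1. This fixes the residuals, the set $E$ and the graph on $J$. The target data have not yet been used.

**Step 1: the relevance scan.** We have $\|Qb\|^2\le2(\eta+d/t_0)$. By (1) and (2),
$$|\langle\hat a_j,Qb\rangle-\langle c_j,c_0\rangle|\le|\langle c_j,\xi\rangle|+|\langle\zeta_j,Qb\rangle|\le\tfrac18+\tfrac18 .$$
So the scan selects every $j$ with $|\langle c_j,c_0\rangle|>1$. Every selected $j$ has $|\langle c_j,c_0\rangle|>1/4$, and thus $\|c_j\|>1/(4\sqrt\eta)=5\gamma$. In particular it lies in $E$.

**Step 2: the lottery.** A flagged source has $\|c_j\|^2>1/(12\eta)>16\gamma^2$, so it also lies in $E$.

A vertex $j$ with at least one neighbor has $1/\eta<\|c_j\|^2\le\eta$. Consider the largest level $\lambda\le\|c_j\|^2$. The source is tested at this level with probability at least $\|c_j\|^2/(2\eta)$, and is then flagged. These coins are independent.

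A ball whose squared norms sum to more than $2\eta\iota$ contains no isolated vertex. All its coins therefore fail with probability at most $e^{-\iota}$. We may assume that every such ball $\mathcal B(u,H)$ meets $F$ after line 2.

**Step 3: growth.** Since $\Pi Q=\Pi$ and $\Pi$ has rank at most $s$, (1) gives $\|\Pi\hat a_j-\Pi c_j\|\le\gamma$. Every added source thus has $\|c_j\|>4\gamma$. Consequently $F\subseteq E$ at all times.

Suppose that $i\in F$ before a repetition and $j\notin F$ after it. Lemma 3.3 gives $\|c_i-\Pi c_i\|\le4\gamma$, and the selection rule gives $\|\Pi c_j\|\le6\gamma$. Hence
$$|\langle c_i,c_j\rangle|\le6\gamma\|c_i\|+4\gamma\|c_j\|\le10\gamma\sqrt\eta=\tfrac12 .$$
So each repetition adds every neighbor of $F\cap J$.

**Step 4: accuracy.** Let $Y=J\setminus F$ for the final set $F$. For $u\in Y$, the ball $\mathcal B(u,H)$ contains nothing selected in line 2. By Steps 1 and 2, Lemma 4.5 applies with $\Lambda=2\eta\iota$. By (2), it gives $\|\sum_j\nu_j\phi_jc_j\|\le2$. Since $V\supseteq V_2$,
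$$Q_Va_0=Q_V\sum_{j\in J}\nu_j\phi_jc_j+\sum_{j\in J\cap F}\nu_j(1-\phi_j)Q_Va_j .$$
Thus $\|Q_Va_0\|\le2+4\gamma\le3$. The space $V$ has dimension at most $3s$ and is independent of $b'$. As $\tau\gg K$, we obtain $\|P_Vb'-a_0\|\le3+\sqrt{3s/t_0}\le4$.

**Step 5: cost.** Line 1 is covered by Lemma 3.4. The relevance scan costs $O(M\eta+Md/t_0)$.

At level $\lambda$, a Chernoff bound limits the lottery to $2M\lambda/\eta+C\iota$ tests, each costing $48\sqrt d/\lambda$. All levels together cost $\widetilde O(M\sqrt d/\eta+\eta\sqrt d)$.

Since $F\subseteq E$, each of the remaining $H+1$ calls to Span obeys (5). Each of the $H$ growth scans costs $\widetilde O(\eta KM)$. Using $\eta\le R^4$, the total is
$$\widetilde O\big(M\sqrt d/\eta+Md/t_0+R^5K(d+KM)\big).$$

Here $1/\eta=\widetilde O(R^{-4}+\tau^{-1})$, and both $\sqrt d/\eta$ and $d/t_0$ are at most $\sqrt d$. The first two terms are therefore $\widetilde O(M\Psi_R)$. Rounding up the sample sizes adds $\widetilde O(RM)$ samples, which the last term absorbs. ∎

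## D Analysis for Theorem 4.2

We use a noisy form of orthogonal matching pursuit. Take $\gamma=1$ in the definitions of $s$ and $D$.

In the first epoch, take a measurement $\hat a_j=a_j+\zeta_j$ of every source at precision $t=2s+d/t_0$, and set $V=\{0\}$. In each of $s$ further epochs, select $j$ maximizing $|\langle\hat a_j,Q_Vb\rangle|$. If $j$ is new, take a measurement $\tilde a_j$ at precision $sd$ and add it to the span $V$. Finally, output $P_Vb'$. The cost is at most $Mt+s^2d$, as required.

For the analysis, draw all the $\tilde a_j$ in advance. By (1), $\|\tilde a_j-a_j\|\le1/\sqrt s$ and $|\langle\zeta_j,\xi\rangle|\le\sqrt{d/(t_0t)}\le1$.

For $|I|\le s$, the space $U_I=U+\operatorname{span}\{\tilde a_i:i\in I\}$ has dimension at most $2s$ and is independent of $\xi$ and the $\zeta_j$. Apply (3) with $q=\iota+s\log(M+1)$ and take a union bound over $I$. Since $t,t_0\ge2s$, this gives
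$$\|P_{U_I}\xi\|\le1,\qquad\|P_{U_I}\zeta_j\|\le1\qquad\text{for all }j\text{ and all }|I|\le s .$$

Consider an epoch with previously selected set $I$. Put $Q=Q_V$ and $\beta=\|Qa_0\|$. The space $V$ and all the vectors $Qa_j$ lie in $U_I$. Hence, for every source $j$,
$$|\langle\hat a_j,Qb\rangle-\langle Qa_j,b\rangle|=|\langle\zeta_j,\ Qa_0+\xi-P_V\xi\rangle|\le\beta+2 .$$
Because $\|\nu\|_1\le1$, we also have $\max_j|\langle Qa_j,b\rangle|\ge\langle Qa_0,b\rangle\ge\beta^2-\beta$. The selected source therefore satisfies
$$(\beta+1)\|Qa_j\|\ge|\langle Qa_j,b\rangle|\ge\beta^2-3\beta-4=(\beta+1)(\beta-4).$$

On the other hand, $\|Qa_j\|\le\|a_j-A_Ix\|+\|x\|_1/\sqrt s$ for every $x$, so $\|Qa_j\|\le\sqrt{2D(j\mid I)}$. If $\beta>6$, it follows that $D(j\mid I)>2$. By Claim B.1, this cannot happen in all $s$ epochs. Since $\beta$ never increases, it ends at most $6$. The final error is at most $6+\sqrt{s/t_0}\le7$. ∎

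## E Analysis for Theorem 4.3

We return to the original units and use standard Gaussian inputs. Fix a learner with budget $N\le MdL^2/\varepsilon^2$; larger budgets already satisfy all three bounds. Give each source a tape of $N$ samples, of which the learner reads a prefix.

Since $\iota\ll d$, standard Gaussian bounds show that the following hold with probability at least $0.99$:

- the target design satisfies $\|X_0\|_F^2\le2n_0d$;
- for every $n\le N$, the first $n$ inputs on every tape form a matrix $X$ with $\|X\|^2\le C(n+d)$.

Fix such inputs, and fix the learner's random seed. We will exhibit priors under which its success probability is at most $0.21$, although the instance is admissible with probability at least $0.99$. After averaging over inputs and seeds, this rules out success probability $9/10$ on every admissible instance.

### E.1 Auxiliary lemmas

**Lemma E.1 (Adaptive comparison).** Let $P,P'$ be two laws of all the labels. Suppose that under both laws the target labels and two given tapes are jointly Gaussian, with a common mean. Suppose that the other tapes are independent of these and have a common law.

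Let $\Sigma,\Sigma'\succeq\mathrm{Id}$ be the covariances of the target labels and the prefixes of lengths $n,n'$ of the two tapes, and put $f(n,n')=\|\Sigma'-\Sigma\|_F$. If a deterministic learner reads $\mathsf n,\mathsf n'\le N$ labels from these tapes, the total variation distance between its transcripts under $P$ and $P'$ is at most
$$\mathbb E_P\min\{1,\ C\iota f(\mathsf n,\mathsf n')\}+\frac1{100K}.$$
The same holds with one tape in place of two.

*Proof.* Let $Z_{n,n'}$ be the likelihood ratio of $P'$ to $P$ for fixed prefix lengths. The event that the learner stops at given lengths is determined by the labels up to those lengths. So the transcript has likelihood ratio $Z_{\mathsf n,\mathsf n'}$, and the distance is
$$\mathbb E_P(1-Z_{\mathsf n,\mathsf n'})_+\le\mathbb E_P\min\{1,|\log Z_{\mathsf n,\mathsf n'}|\}.$$

Fix $n,n'$ with $f\le1/2$. The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_i\lambda_i^2\le f^2$. Under $P$,
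$$\log Z_{n,n'}=\frac12\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}g_i^2-\log(1+\lambda_i)\Big)$$
for independent standard Gaussians $g_i$. Its mean is $O(f^2)$. Bernstein's inequality gives $|\log Z_{n,n'}|\le C\iota f$ with probability $1-2e^{-\iota}$.

A union bound over the pairs $(n,n')$ costs $2(N+1)^2e^{-\iota}\le1/(100K)$. For pairs with $f>1/2$, the claimed integrand equals $1$. ∎

**Lemma E.2 (Remaining uncertainty).** Let $\theta_0$ be Gaussian with covariance $16\varepsilon^2I_d/d$. Suppose we observe $G\theta_0$ plus standard Gaussian noise, where $\|G\|_F^2\le d^2/(32\varepsilon^2)$. Then every estimator is within $\varepsilon$ of $\theta_0$ with probability at most $0.1$.

*Proof.* At least $d/2$ eigenvalues of $G^\top G$ are at most $d/(16\varepsilon^2)$. The posterior variance in those directions is at least $8\varepsilon^2/d$. By Anderson's inequality, a ball has the largest Gaussian measure when it is centered at the mean. The success probability is thus at most $\Pr(\chi^2_{\lceil d/2\rceil}\le d/8)\le0.1$, since $d$ is large. ∎

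### E.2 The instances

Fix $1\le k\le K$ with $k^4\ll\sqrt d$. Draw distinct sources $m_1,\dots,m_k$ uniformly at random. Draw independent vectors $v_0,\dots,v_{k-1}\sim\mathcal N(0,I_d/d)$, and set
$$v_k=0,\qquad r=4k^{3/2}\varepsilon/L,\qquad\theta_0=4\sqrt k\,\varepsilon\,v_0 .$$
For $0\le j\le k$, let $P_j$ be the law under which $\theta_{m_i}=r(v_{i-1}-v_i)$ for $i\le j$ and all other sources are zero.

Under $P_k$, the rank is at most $k$ and $\theta_0=\frac Lk\sum_i\theta_{m_i}$. With probability at least $0.99$, all $\|v_i\|\le2$. The instance is then admissible, because $4r\le16k^{3/2}/\sqrt d\le1$ and $8\sqrt k\,\varepsilon\le1$.

### E.3 Proof of part (a)

Take $k=R+1$. Let $\Delta_j$ be the total variation distance between the laws, under $P_{j-1}$ and $P_j$, of
$$\big(m_1,\dots,m_k,\ v_0,\ \text{target labels},\ \text{transcript of the first }j-1\text{ epochs}\big).$$
Clearly $\Delta_1=0$.

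**Step 1: adding one link.** Let $j\ge2$, and condition on the indices and on $v_0,\dots,v_{j-2}$. Lemma E.1 applies to the tapes of $m_{j-1}$ and $m_j$.

For prefixes with designs $X,X'$, the mean is $(rXv_{j-2},0)$ under both laws. The covariances differ by
$$\frac{r^2}{d}\begin{pmatrix}0&-XX'^\top\\-X'X^\top&\kappa X'X'^\top\end{pmatrix},$$
where $\kappa=2$ if $j<k$ and $\kappa=1$ if $j=k$. Each block has rank at most $d$, so $f(n,n')\le Cr^2(n+n'+d)/\sqrt d$.

Put $\alpha=C\iota r^2/\sqrt d$. Let $\mathsf n,\mathsf n'$ count the samples drawn from $m_{j-1},m_j$ in the first $j-1$ epochs. Averaging over the conditioning gives
$$\Delta_j\le\mathbb E_{j-1}\min\{1,\alpha\mathsf n\}+\alpha\,\mathbb E_{j-1}\mathsf n'+\alpha d+\frac1{100K}.$$

**Step 2: both links are lightly sampled.** Under $P_{j-1}$, given $m_1,\dots,m_{j-1}$, the index $m_j$ is independent of the transcript and uniform on at least $M/2$ sources. Hence $\mathbb E_{j-1}\mathsf n'\le2N/M$. For the same reason, $\mathbb E_{j-2}\mathsf n\le2N/M$.

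The allocation in epoch $j-1$ is chosen before that epoch begins. So $\mathsf n$ is determined by the indices, the target labels and the first $j-2$ epochs. Therefore
$$\mathbb E_{j-1}\min\{1,\alpha\mathsf n\}\le\mathbb E_{j-2}\min\{1,\alpha\mathsf n\}+\Delta_{j-1}\le\frac{2\alpha N}{M}+\Delta_{j-1}.$$
Summing the resulting recursion yields
$$\Delta_k\le k\alpha\Big(\frac{4N}{M}+d\Big)+0.01\le\frac{C\iota k^4}{\sqrt d}\Big(\frac{\varepsilon^2N}{ML^2}+1\Big)+0.01,$$
where we used $\varepsilon^2d\le L^2$. Thus $\Delta_k\le0.1$ whenever $N\le cML^2\sqrt d/(\iota k^4\varepsilon^2)$.

**Step 3: the last link is needed.** Under $P_{k-1}$, the sources depend only on the indices and on the differences $v_{i-1}-v_i$ for $1\le i<k$. The average of $v_0,\dots,v_{k-1}$ is independent of these differences and has covariance $I_d/(kd)$.

Given the indices, the differences and all source labels, $\theta_0$ is therefore Gaussian with covariance $16\varepsilon^2I_d/d$. Since $\tau\le d/64$, Lemma E.2 applies with $G=X_0$. The learner succeeds with probability at most $0.1$ under $P_{k-1}$.

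The learner has only $k-1$ epochs, so its success is determined by the variables in the definition of $\Delta_k$. Under $P_k$, it succeeds with probability at most $0.1+\Delta_k\le0.2$. ∎

### E.4 Proof of parts (b) and (c)

Take $k=1$, so that $r=4\varepsilon/L$ and $\theta_{m_1}=\theta_0/L$ under $P_1$. Let $\mathsf n$ be the total number of samples drawn from $m_1$, and put $n^*=\min\{N,\lfloor100N/M\rfloor\}$. We may assume that $N\le cMdL^2/\varepsilon^2$.

Condition on $m_1$ and on the other tapes. On the event $\mathsf n\le n^*$, the output agrees with an estimator that sees only the target labels and the first $n^*$ labels of $m_1$. These observations have the form in Lemma E.2, with
$$\|G\|_F^2\le2n_0d+\frac{Cd(n^*+d)}{L^2}\le\frac{d^2}{32\varepsilon^2}.$$
Hence
$$P_1(\text{success})\le0.1+P_1(\mathsf n>n^*).\tag{6}$$

For part (c), a one-epoch allocation is independent of $m_1$. Markov's inequality bounds the last term of (6) by $0.01$.

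For part (b), the transcript is independent of $m_1$ under $P_0$. So $\mathbb E_0\mathsf n\le N/M$ and $P_0(\mathsf n>n^*)\le0.01$. Conditionally on $m_1$, apply Lemma E.1 to the target labels and this one tape. The covariance difference has off-diagonal block $4\varepsilon rX_0X^\top/d$ and source block $r^2XX^\top/d$. Using $\|X_0X^\top\|_F\le\|X_0\|_F\|X\|$, we get
$$f(n)\le C\big(\sqrt{\tau u/d}+u/\sqrt d\big),\qquad u=r^2(n+d).$$

At $n=\mathsf n$, we have $\mathbb E_0u\le16\varepsilon^2N/(ML^2)+16$. Also $\Psi_\infty\gg1$. By Jensen's inequality, the total variation distance is at most $0.1$ whenever $N\le c\,\iota^{-2}ML^2\varepsilon^{-2}\Psi_\infty$. In that case $P_1(\mathsf n>n^*)\le0.11$, and (6) bounds the success probability by $0.21$. ∎
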